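# Sharp Revenue Ratios for Competition among Many Content Delivery Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alam and Marbach studied content delivery networks (CDNs) that differ in performance, have no costs, and compete in price for uniformly distributed content providers. They showed that the better of two CDNs earns at least four times as much as the other, and that the best of three earns at least six times as much as the worst. We find the best possible constants for any number of CDNs. In every pure price equilibrium, the leader earns at least four times as much as all its rivals together. For $k\ge3$, it earns at least $48(7+4\sqrt3)^{k-3}$ times as much as all CDNs of rank $k$ or worse together. We then allow any regular distribution with a density that is positive and continuous on an interval. The rate $7+4\sqrt3$ persists, and the sharp lower bound on the leader's share of revenue is one third of the golden ratio, about 53.9%. Without regularity, any number of CDNs can earn almost equal revenues.

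## I. Introduction

A content delivery network sells lower latency to content providers. Its offer is a service level agreement (SLA), which states a price and a ratio $\beta$ of new to old response time. All content providers prefer a smaller $\beta$, but they differ in what they will pay for it. Slower CDNs can therefore stay in the market by charging less.

Alam and Marbach [1] asked how revenue is divided in such a market. Write $J_k^*$ for the equilibrium revenue of the $k$-th best CDN. For uniformly distributed content providers, they proved $J_1^*>4J_2^*$ with two CDNs and $J_1^*>1.5J_2^*>6J_3^*$ with three. They suggested that small CDNs might benefit from peering, and they left an arbitrary number of CDNs as future work.

In this paper, we determine how far these inequalities can be improved. We keep the assumptions that performance levels are fixed and distinct, that there are no costs, and that equilibria are pure. For three CDNs, the optimal constants in the ratios $J_1^*/J_2^*$, $J_2^*/J_3^*$ and $J_1^*/J_3^*$ are $4$, $4$ and $48$. Each further rank multiplies the last constant by
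$$\kappa=7+4\sqrt3\approx13.93.$$
Our bounds allow each CDN to sell several SLAs, so they also cover peering CDNs that set their prices jointly.

We next ask how much of this is due to the uniform distribution. We consider a standard scale of distribution classes, which runs from nondecreasing densities through monotone hazard rates to regular distributions. For each class we find the sharp bound on the leader's advantage, both over one rival and over all rivals together. The worst case is always approached with three CDNs. For regular distributions, the leader earns at least $\varphi=(1+\sqrt5)/2$ times as much as any rival and keeps at least $\varphi/3$ of total revenue. Geometric decay at rate $\kappa$ holds throughout this class. Outside it, the leader's advantage can vanish.

Section II gives the model and settles the uniform case. Section III discusses earlier work and treats general distributions. Both sections include numerical results. Section IV concludes.

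## II. Performance and Revenue in a Market with Many CDNs

### A. The Model

The model extends that of [1], which is a vertical differentiation model with the preferences of Mussa and Rosen [2].

*1) Model of the CDNs:* There are $K\ge2$ CDNs, each offering a finite nonempty menu of SLAs. An SLA with performance $\beta\in[0,1)$ has *quality* $q=1-\beta$. Each CDN chooses nonnegative prices for its SLAs to maximize its revenue. We number the CDNs in decreasing order of their best quality.

An *equilibrium* is a pure Nash equilibrium in prices. We write
$$R_k^*=J_k^*+J_{k+1}^*+\dots+J_K^*.$$

*2) Model of the Content Providers:* There is a unit mass of content providers. One with sensitivity, or *type*, $\theta$ obtains $\theta q-w$ from an SLA of quality $q$ and price $w$. It buys the best SLA for its type, or buys nothing and obtains zero. Types have distribution function $F$, survival function $S=1-F$ and density $f$. Put $m(\theta)=\theta f(\theta)$.

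*3) Assumptions:*

- All qualities are distinct.
- The density is positive and continuous on $(\theta_{\min},\theta_{\max})$ and zero outside, where $0\le\theta_{\min}<\theta_{\max}\le\infty$.
- Except in Section III-D, the distribution is *regular*: $f/S^2$ is nondecreasing on this interval. This is a form of Myerson's regularity condition [3]. It gives $f$ a finite right limit at $\theta_{\min}$, which we use as $f(\theta_{\min})$.

In [1], each CDN has one SLA and $F$ is uniform on $[0,1]$.

### B. Equilibrium Conditions

Fix an equilibrium. An SLA is *sold* if a positive mass buys it. Some SLA is sold, since otherwise a small positive price would be profitable. Number the sold SLAs so that $q_1>\dots>q_n$, let $w_i$ be their prices, and put $q_{n+1}=w_{n+1}=0$. SLA $i$ is bought by the types in $(\theta_i,\theta_{i-1})$, where $\theta_0=\theta_{\max}$ and
$$\theta_i=\frac{w_i-w_{i+1}}{q_i-q_{i+1}}\quad(i<n),\qquad \theta_n=\max\{\theta_{\min},w_n/q_n\}.$$
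We call $\theta_i$ *border* $i$, and write $F_i,S_i,m_i$ for the values of $F,S,m$ there.

Border $i$ is *contested* if $i<n$ and SLAs $i$ and $i+1$ have different owners. For $i<n$ put $r_i=w_{i+1}/w_i$ and
$$(a_i,b_i)=\begin{cases}\left(\dfrac{m_i}{1-r_i},\ \dfrac{r_im_i}{1-r_i}\right)&\text{if border $i$ is contested,}\\[2mm] (m_i,\,-m_i)&\text{otherwise.}\end{cases}\tag{1}$$
Let $S_0=b_0=0$, and put $T_i=S_i+b_i$ and $G_i=1-T_i$ for $0\le i<n$. Finally, define $a_n=S_n-T_{n-1}$.

The first lemma expresses the first-order conditions in these variables.

**Lemma 1.** *In every equilibrium:*

1. *$w_1>\dots>w_n>0$.*
2. *The best SLA of a CDN is sold whenever its quality is at least $q_n$.*
3. *We have $0\le a_n\le m_n$, and*
$$S_i=T_{i-1}+a_i\qquad(1\le i\le n).\tag{2}$$

*Proof.* Prices decrease because $\theta_i>0$ for $i<n$. If $w_n=0$, its owner gains by raising it slightly, since the customers who leave paid nothing. This proves part 1.

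Consider an unsold SLA of quality $q$. We cannot have $q>q_1$. Indeed, for $\theta\in(\theta_1,\theta_{\max})$ the price $w_1+\theta(q-q_1)$ would attract exactly the types above $\theta$, each paying more than $w_1$.

Suppose $q_{i+1}<q<q_i$ and $\theta_i>\theta_{\min}$. At the price $w=w_{i+1}+\theta_i(q-q_{i+1})$ the SLA is still unsold. At $w-\epsilon$ it takes an interval of types of length $\epsilon/(q_i-q)$ above $\theta_i$, and one of length $\epsilon/(q-q_{i+1})$ below. Let $\chi_h$ be $1$ if its owner also owns SLA $h$, and $0$ otherwise. Up to $o(\epsilon)$, the owner gains $\epsilon f(\theta_i)$ times
$$\frac{w-\chi_iw_i}{q_i-q}+\frac{w-\chi_{i+1}w_{i+1}}{q-q_{i+1}}=\frac{(1-\chi_i)w_i}{q_i-q}+\frac{(1-\chi_{i+1})w_{i+1}}{q-q_{i+1}}.$$
This cannot be positive. So the owner also owns SLA $i$, and owns SLA $i+1$ if $i<n$. Part 2 follows.

For part 3, let the owner of SLA $i$ first raise the prices of its unsold SLAs. This changes no revenue. By the preceding paragraph, no unsold SLA is then tied with SLA $i$ at one of its borders in the interior of the support. If $\theta_i>\theta_{\min}$, a small change in $w_i$ therefore only moves these borders. The derivative of the owner's revenue is $S_i-S_{i-1}-b_{i-1}-a_i$ for $i<n$, and $a_n-m_n$ for $i=n$. It must vanish.

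It remains to treat $\theta_n=\theta_{\min}$. Lowering $w_n$ attracts nobody at the lower end. The left derivative is thus $a_n$, so $a_n\ge0$. If a rival's SLA were tied at $\theta_{\min}$ with a positive price, that rival would gain by a small cut. Hence any option tied there is free, and its quality $q\ge0$ satisfies $w_n=\theta_{\min}(q_n-q)$. The right derivative is then $a_n-m_n$. If no option is tied, it is $a_n$. In both cases $a_n\le m_n$. ∎

By (2), SLA $i$ is bought by a mass $a_i+b_{i-1}$. We can therefore regard all revenue as paid by the borders:

- A contested border $i$ pays $w_ia_i$ to the owner of SLA $i$, and $w_{i+1}b_i$ to the owner of SLA $i+1$.
- Any other border $i$ pays $a_i(w_i-w_{i+1})$ to the owner of SLA $i$.

All these payments are nonnegative.

The sequence $T_i$ increases at contested borders and is constant at the others. Also $0\le T_i\le S_{i+1}\le1$. At a contested border,
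$$G_{i-1}=F_i+a_i,\qquad G_i=F_i-r_ia_i\ge0.\tag{3}$$
Since prices decrease,
$$\text{SLAs } i+1,\dots,n\text{ together earn at most }w_{i+1}F_i.\tag{4}$$

The next lemma connects the ranks of CDNs to the borders.

**Lemma 2.** *Let $j<k$ and $R_k^*>0$. There is a contested border $i$, depending only on $j$, such that $J_j^*\ge w_ia_i$ and CDNs $j+1,\dots,K$ own none of the SLAs $1,\dots,i$. There is also a contested border $l\ge i$ such that $R_k^*\le w_{l+1}F_l$ and at least $k-j$ of the borders $i,\dots,l$ are contested.*

*Proof.* By Lemma 1, the best SLAs of CDNs $j,\dots,k$ are sold. Let their positions be $p_j<\dots<p_k$. The borders $p_h-1$ for $j<h\le k$ are contested. Take $l=p_k-1$, and let $i$ be the first contested border with $i\ge p_j$. Then SLA $i$ belongs to CDN $j$ and $i<p_{j+1}$. The bound on $R_k^*$ is (4). ∎

To construct examples we reverse these relations. Let $\theta_{\min}=0$. A *ladder* of length $p$ consists of points $\theta_{\max}>\theta_1>\dots>\theta_p>0$ and ratios $r_1,\dots,r_p\in[0,1)$ that satisfy (2), with the contested formulas in (1) used at every step. It is *open* if all $r_i>0$ and $T_p<1$. It is *closed* if $r_p=0$ and all earlier ratios are positive.

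A closed ladder of length $K$ defines a market with one SLA per CDN, by
$$w_{i+1}=r_iw_i,\qquad \Delta_i:=q_i-q_{i+1}=\frac{w_i-w_{i+1}}{\theta_i}.\tag{5}$$
Here $q_{K+1}=0$, and $w_1>0$ is small enough that $q_1\le1$. The borders of this market are the $\theta_i$. By (2), each revenue is stationary in its owner's price.

The first part of the following lemma is the argument of Caplin and Nalebuff [4].

**Lemma 3.** *Suppose $\theta_{\min}=0$ and $f^{-1/2}$ is convex on $(0,\theta_{\max})$.*

1. *Every closed ladder gives an equilibrium.*
2. *An open ladder of length $p\ge0$ can be extended with any ratio $r\in(0,1)$, and with $r=0$ if $p\ge1$. The extension is open if $r>0$ is small enough.*

*Proof.* We use this case of Borell's theorem [5]: if a function on $\mathbb R^2$ is positive on a convex set, zero elsewhere, and its $-1/2$ power is convex on that set, then the reciprocal of its marginal is convex where the marginal is positive.

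Fix the rivals' prices. The pairs $(\theta,w)$ for which type $\theta$ chooses CDN $i$ at price $w$ form a convex set. Its demand $\Lambda(w)$ therefore has a convex reciprocal. Stationarity says that the tangent to $1/\Lambda$ at $w_i$ passes through the origin. Thus $1/\Lambda(w)\ge w/(w_i\Lambda(w_i))$, which proves part 1.

For part 2 we must solve $S(\theta)-m(\theta)/(1-r)=T_p$. The left side tends to $1$ as $\theta\to0$. If $p\ge1$, it is below $T_p$ at $\theta_p$. For $p=0$, note that regularity makes $1/S-1$ convex, with value zero at zero. Hence $\theta f/S^2\ge 1/S-1$, that is,
$$m\ge FS.\tag{6}$$
The left side is therefore negative once $F>1-r$. So a solution exists in both cases.

The solution satisfies $F+m/(1-r)=G_p>0$. For $r\le1/2$, this keeps $F$ bounded away from zero. Since $G_{p+1}\ge F-r$, the extension is open for small $r$. ∎

The proof of (6) applies to every regular distribution, whatever the value of $\theta_{\min}$.

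### C. Competition among $K$ CDNs

We can now answer the question left open in [1]:

> Over all performance parameters, what is the smallest ratio between the equilibrium revenues of the CDNs of ranks $j$ and $k$?

**Theorem 1.** *Suppose $f$ is nondecreasing on its support. Then every equilibrium satisfies*
$$J_j^*\ge4R_{j+1}^*,\qquad J_j^*\ge48\,\kappa^{k-j-2}R_k^*\quad(k\ge j+2).$$
*For every $j<k\le K$ the constant is best possible, even for the uniform distribution on $[0,1]$, with one SLA per CDN, and with $J_k^*$ in place of $R_k^*$.*

*Proof.* Since $f$ is nondecreasing, $F\le m$. Consider a contested border $h$ and write $r=r_h$. Then $F_h\le(1-r)a_h$, and (3) gives $r\le1/2$.

Define $P_h=w_{h+1}G_h$. Using (3) again,
$$\begin{aligned}
P_h&\le r(1-2r)\,w_ha_h\le w_ha_h/8,\\
P_h&\le\frac{r(1-2r)}{2-r}P_{h-1}\le P_{h-1}/\kappa,\\
w_{h+1}F_h&\le\frac{r(1-r)}{2-r}P_{h-1}\le P_{h-1}/6.
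\end{aligned}\tag{7}$$
The last two constants follow from the identities
$$\frac{2-r}{\kappa}-r(1-2r)=2(r-2+\sqrt3)^2,\qquad 2-r-6r(1-r)=(1-2r)(2-3r).$$
At an uncontested border $h<n$ we have $P_h\le P_{h-1}$.

We may assume that the right side of the desired inequality is positive. Take $i$ and $l$ from Lemma 2. By (4),
$$R_{j+1}^*\le w_{i+1}F_i\le r_i(1-r_i)w_ia_i\le J_j^*/4.$$
For $k\ge j+2$, apply the first line of (7) at $i$, the third at $l$, and the second at every contested border between them. There are at least $k-j-2$ of the latter, so $R_k^*\le J_j^*/(48\kappa^{k-j-2})$.

For sharpness, take the uniform distribution. Any ratios $r_1,\dots,r_{K-1}\in(0,1/2)$, with $r_K=0$, give a closed ladder through
$$G_0=1,\quad a_h=\frac{G_{h-1}}{2-r_h},\quad\theta_h=(1-r_h)a_h,\quad G_h=(1-2r_h)a_h.\tag{8}$$
This gives an equilibrium by Lemma 3. The left inequality in each line of (7) is now an equality.

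If $j=1$, then $J_j^*=w_ja_j$. Otherwise let $r_{j-1}\to0$, so that $J_j^*/(w_ja_j)\to1$. Also
$$J_k^*\ge w_kb_{k-1}=r_{k-1}^2w_{k-1}a_{k-1}=\frac{r_{k-1}^2}{2-r_{k-1}}P_{k-2}.$$
Let $r_{k-1}\to1/2$. For $k=j+1$ this gives the constant $4$. For $k\ge j+2$, take in addition $r_j=1/4$ and $r_h=2-\sqrt3$ for $j<h<k-1$. This gives $48\kappa^{k-j-2}$. ∎

### D. Numerical Results

In the uniform model, (5) and (8) give
$$r_K=0,\qquad \frac1{r_{h-1}}=2+(2-r_h)\frac{\Delta_{h-1}}{\Delta_h}.$$
For any distinct qualities this recursion produces ratios in $(0,1/2)$, and hence an equilibrium. The last three rows of Table I come close to the three constants for $K=3$.

**Table I.** Ratios of equilibrium revenues of three CDNs.

| $\beta_1$ | $\beta_2$ | $\beta_3$ | $J_1^*/J_2^*$ | $J_2^*/J_3^*$ | $J_1^*/J_3^*$ |
|---|---|---|---|---|---|
| 0.010 | 0.020 | 0.030 | 6.143 | 8.082 | 49.65 |
| 0.100 | 0.101 | 0.500 | 4.007 | 2877 | 11528 |
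| 0.100 | 0.500 | 0.501 | 905.0 | 4.018 | 3636 |
| 0.500 | 0.504 | 0.507 | 6.871 | 7.043 | 48.39 |

The first row differs from Table II of [1], which reports $J_2^*/J_3^*\approx988$. The prices in [1] are correct, but the expressions given there for $\Lambda_2^*$ and $\Lambda_3^*$ are not the demands at those prices. The revenue inequalities of [1] remain true.

### E. Discussions

A group of peering CDNs that prices jointly acts as one CDN with a larger menu. Sharing servers may also change its qualities, but Theorem 1 holds for all distinct qualities. With a nondecreasing density, the groups that do not own the best SLA thus receive at most 20% of total revenue between them. Peering may raise their revenue, but it cannot take them past this share unless one of them overtakes the leader.

## III. Revenue Ratios under General Sensitivity Distributions

### A. Background

The uniform duopoly prices are classical; see Choi and Shin [6] and, for corner equilibria, Wauthy [7]. Lehmann-Grube [8] showed that the better of two firms still earns more when quality is costly. Shaked and Sutton [9] gave conditions under which only boundedly many firms have positive sales. In the model of [1], by contrast, every firm has positive sales. Jing [10] treats many firms with unit costs, gives conditions for profit to be monotone in quality, and bounds each firm's profitability. Cartels among many firms are studied in [11], [12], and nonuniform duopolies in [13]. To our knowledge, the optimal constants in this paper and the rate $\kappa$ have not been obtained before.

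For $\gamma\in[-1,1]$, call a distribution *$\gamma$-regular* if $f/S^{1+\gamma}$ is nondecreasing on its support. These classes grow with $\gamma$. The values $-1$, $0$ and $1$ give nondecreasing densities, monotone hazard rates and regular distributions. The boundary case is the generalized Pareto distribution
$$S(\theta)=(1+\gamma\theta)^{-1/\gamma},\qquad\theta\ge0,\ 1+\gamma\theta>0.\tag{9}$$
Formulas at $\gamma=0$ are understood as limits. For (9), the function $f^{-1/2}=(1+\gamma\theta)^{(1+\gamma)/(2\gamma)}$ is convex, so Lemma 3 applies.

This scale, and the idea of comparing a demand curve with a tangent curve from the boundary family, are well known in auction and oligopoly theory [3], [14], [15]. We apply that comparison along the chain of borders.

### B. The Advantage of the Leader

*1) The Constants:* Fix $\gamma$. For $0<y\le1$ put
$$g(y)=\frac{y(1-y^\gamma)}{\gamma},\qquad\Gamma(y)=2y-g(y).$$
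Under (9) we have $m=g(S)$. The function $g$ is concave, $g(1)=0$, $g'(1)=-1$, and $g(y)/y$ is decreasing. Thus $\Gamma$ is convex and $\Gamma'\le3$.

For $0<t<1$ we have $\Gamma(t)<1+t<\Gamma(1)$. So there is a unique $x(t)\in(t,1)$ with $\Gamma(x(t))=1+t$, and for $y\in[t,1]$,
$$\Gamma(y)\le1+t\iff y\le x(t).\tag{10}$$
It follows that $x(t)$ is nondecreasing. With $x=x(t)$, define
$$\rho(t)=\frac{1-x}{x-t}=\frac{1-x}{1-x+g(x)}\in(0,1).$$
By concavity, $g(x)/(1-x)$ is nondecreasing in $x$. Hence $\rho$ is nonincreasing.

For $0<r<1$, let $s(r)=(1-\gamma+\gamma r)^{1/\gamma}$. This increasing function solves $g(s)=(1-r)s$. Let $r_\gamma\in(0,1)$ be the root of $(1+r)s(r)=1$. For $r<r_\gamma$, write $s=s(r)$, $t=(1+r)s$, $x=x(t)$ and $\rho=\rho(t)$. Define
$$C_\gamma=\sup_{0<r<r_\gamma}\frac{r(x-s)}{s},\qquad D_\gamma=\sup_{0<r<r_\gamma}\frac{r\,[\,x-s+\rho(1-x)\,]}{s}.\tag{11}$$
Both constants are at least $r_\gamma^2$, because $x>t$.

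*2) Analysis:* We need two consequences of regularity.

**Lemma 4.** *At every contested border $h$, we have $r_h\le S_h$ and $w_{h+1}F_h\le w_hG_{h-1}/4$. For any $h\le n$, a CDN that does not own SLA $h$ receives at most $w_hG_{h-1}/4$ from borders $h,\dots,n$.*

*Proof.* By (6) and (2), $(1-r_h)a_h\ge F_hS_h\ge F_ha_h$. Thus $r_h\le S_h$. It follows that $a_h\ge r_hF_h/(1-r_h)$, so $F_h\le(1-r_h)G_{h-1}$ by (3). Now use $r_h(1-r_h)\le1/4$.

For the last claim, let $h'\ge h$ be the first contested border. If there is none, the CDN receives nothing. Otherwise it receives at most $w_{h'+1}F_{h'}$, by (4). Apply the first claim at $h'$, noting that $G_{h'-1}=G_{h-1}$ and $w_{h'}\le w_h$. ∎

**Lemma 5.** *Suppose the distribution is $\gamma$-regular and $m(\hat\theta)=(1-r)S(\hat\theta)$, where $\theta_{\min}<\hat\theta<\theta_{\max}$ and $0<r<1$. Put $M=S(\hat\theta)/s(r)$. Then $M\ge1$, and for each $\theta\in[\theta_{\min},\hat\theta]$ there is $N\in[1,M]$ with*
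$$m(\theta)=Ng\big(S(\theta)/N\big)\le Mg\big(S(\theta)/M\big).$$

*Proof.* The function $\psi(y)=(y^{-\gamma}-1)/\gamma$ is strictly decreasing on $(0,\infty)$. The function $u=\psi(S)$ has right derivative $f/S^{1+\gamma}$, so it is convex on $[0,\theta_{\max})$, and $u(0)=0$. Its tangent intercept $I(\theta)=u(\theta)-\theta u'(\theta)$ is therefore nonincreasing and nonpositive.

Substitution shows that $m=Ng(S/N)$ is equivalent to $I=\psi(N)$. In particular $I(\hat\theta)=\psi(M)$. Thus $\psi(M)\le I(\theta)\le\psi(1)$ for $\theta\le\hat\theta$, which gives $N\in[1,M]$. The final inequality holds because $g(y)/y$ is decreasing. ∎

We also use a normalization. Let $i$ be the border in Lemma 2 and put $\tau=T_{i-1}<S_i$. Condition the distribution on $S(\theta)>\tau$. The new survival function $(S-\tau)/(1-\tau)$ is again $\gamma$-regular, because $S/(S-\tau)$ is nondecreasing in $\theta$. Replace each $T_h$ by $(T_h-\tau)/(1-\tau)$.

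At borders $h\ge i$, the quantities $F_h,G_h,m_h,a_h,b_h$ and all payments are then divided by $1-\tau$. Relations (1)–(4) and $0\le a_n\le m_n$ are preserved there, and hence so is Lemma 4. When comparing these payments, we may therefore assume
$$T_{i-1}=0,\qquad a_i=S_i.\tag{12}$$

The following theorem shows that no market is worse for the leader than the worst markets with three CDNs.

**Theorem 2.** *Let the distribution be $\gamma$-regular, where $-1\le\gamma\le1$. In every equilibrium, for all $j<k\le K$,*
$$J_k^*\le C_\gamma J_j^*,\qquad R_{j+1}^*\le D_\gamma J_j^*.$$
*For every $K\ge3$, both constants are best possible for $j=1$ and $k=2$. They are approached under the distribution (9) with one SLA per CDN.*

*Proof.* Assume $R_{j+1}^*>0$. Take $i$ from Lemma 2 and impose (12). Put $r=r_i$, $s=s(r)$ and $t=(1+r)s$. Lemma 5 applies at $\hat\theta=\theta_i$ and gives $M\ge1$ with
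$$a_i=S_i=Ms,\qquad b_i=M(t-s),\qquad T_i=Mt.$$
Since $T_i\le1$, we have $t\le1$.

If $t=1$, then $r=r_\gamma$ and $F_i=b_i$. By (4), $R_{j+1}^*\le r_\gamma^2J_j^*$, which suffices. Now suppose $t<1$. Put $x=x(t)$, $\rho=\rho(t)$, and
$$A=M(x-t),\qquad B=A+M\rho(1-x).$$
We claim that the borders after $i$ pay at most $w_{i+1}B$ in total, and at most $w_{i+1}A$ to any one CDN. Adding $w_{i+1}b_i$ and dividing by $w_ia_i$ gives the two expressions in (11). So the claim proves both inequalities.

*The uncontested borders after $i$.* Let $v$ be the next contested border, or $v=n+1$ if there is none. For $i<h<v$, we have $0\le a_h=S_h-Mt\le m_h$. With $y=S_h/M\in[t,1]$, Lemma 5 gives $y-t\le g(y)$. Hence $\Gamma(y)\le y+t\le1+t$, and (10) gives $a_h\le A$.

These borders pay at most $A(w_{i+1}-w_v)$ in total. If $v=n+1$, the claim follows. Otherwise it suffices to show that borders $v,\dots,n$ pay at most $w_vB$ in total and at most $w_vA$ to any one CDN.

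*The next contested border.* Since $a_v-b_v=m_v$ and $T_{v-1}=T_i$,
$$2S_v-m_v=T_i+T_v.\tag{13}$$
Now put $y=S_v/M$. Lemma 5 and (13) give
$$\Gamma(y)\le t+T_v/M\le1+t-G_v/M.$$
Thus $y\le x$. Since $\Gamma'\le3$, we have $x-y\ge G_v/(3M)$, that is,
$$a_v\le A-G_v/3.\tag{14}$$

We also need to bound $r_v$. Take $N\in[1,M]$ from Lemma 5 at $\theta_v$. Put $z=S_v/N$ and $t'=T_i/N$, so that $t\le t'<z<1$. By (13), $\Gamma(z)=t'+T_v/N\le1+t'$, and so $z\le x(t')$. The function $g(z)/(z-t')$ is decreasing on $(t',1)$, being the product of $g(z)/z$ and $z/(z-t')$. Therefore
$$1-r_v=\frac{g(z)}{z-t'}\ge\frac{g(x(t'))}{x(t')-t'}=1-\rho(t')\ge1-\rho.\tag{15}$$

*The total payment.* By (4) and (15), borders $v,\dots,n$ pay at most
$$w_v(a_v+r_vF_v)\le w_vM\,[\,y-t+\rho(1-y)\,]\le w_vB.$$
The last step uses $y\le x$ and $\rho<1$.

*The payment to one CDN.* If the CDN owns SLA $v$, it does not own SLA $v+1$. By Lemma 4 and (14), it receives at most $w_va_v+w_{v+1}G_v/4\le w_vA$.

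If it does not own SLA $v$, it receives at most $w_v(1-Mt)/4$ by Lemma 4. Since $x-t=1-x+g(x)\ge1-x$, we have $A\ge M(1-t)/2\ge(1-Mt)/2$. This proves the claim.

*Sharpness.* Use the distribution (9) and fix $r<r_\gamma$. Start a ladder with $r_1=r$ and $S_1=s$, so that $T_1=t$. For $y$ slightly below $x$, continue with
$$S_2=y,\qquad r_2=1-\frac{g(y)}{y-t}.$$
As $y\uparrow x$, we have $r_2\to\rho$, and $T_2=\Gamma(y)-t$ tends to $1$ from below. The ladder is therefore open, and Lemma 3 extends it to an equilibrium of $K$ CDNs. Its revenues satisfy
$$J_1^*=w_1s,\qquad J_2^*=rw_1(y-s),\qquad J_3^*\ge r_2rw_1(T_2-y).$$
Letting $y\uparrow x$ gives both expressions in (11). ∎

In the main cases the constants can be evaluated.

**Theorem 3.** *We have $C_\gamma=r_\gamma^2$ for $-1\le\gamma\le1/2$. Moreover,*
$$D_{-1}=\frac14,\qquad C_1=\frac1\varphi,\qquad D_1=\frac3\varphi-1.$$
*Thus every equilibrium under a regular distribution satisfies $J_1^*\ge\varphi J_2^*$ and $J_1^*\ge(\varphi/3)R_1^*$. Both bounds are sharp for each $K\ge3$.*

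*Proof.* Concavity gives $g(x)\le1-x$, so $x-t\le\frac23(1-t)$. Hence
$$\frac{r(x-s)}s\le c(r):=\frac{r^2}3+\frac{2r}3\Big(\frac1s-1\Big).$$
Using $s'=s^{1-\gamma}$, we obtain
$$c'(r)=\tfrac23(1-r)\big[(1-\gamma)s^{-1-\gamma}-1\big].$$
The bracket is nonincreasing in $r$. At $r=r_\gamma$ it equals $(1-2\gamma)r/s^\gamma$. For $\gamma\le1/2$ it follows that $c(r)\le c(r_\gamma)=r_\gamma^2$ on $(0,r_\gamma)$, which proves the first claim. The value of $D_{-1}$ follows from Theorems 1 and 2.

For $\gamma=1$ we have $s=r$, $x+x^2=1+r+r^2$ and $\rho=1/(1+x)$. The two expressions in (11) become
$$\frac1{1+x+r}\qquad\text{and}\qquad\frac1{1+x+r}+\frac{1-x}{1+x}.$$
Both decrease with $r$. As $r\to0$ we have $x\to1/\varphi$, so their limits are $\varphi^{-1}$ and $\varphi^{-1}+\varphi^{-3}=3/\varphi-1$. ∎

### C. Asymptotic Analysis

Passing from the uniform distribution to all regular distributions lowers the factor $4$ to $\varphi$. We now show that the factor $\kappa$ per rank is unchanged.

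**Theorem 4.** *Under a regular distribution, every equilibrium satisfies*
$$J_j^*\ge4\,\kappa^{k-j-3}R_k^*\qquad(k\ge j+3).$$
*Conversely, fix any regular distribution with $\theta_{\min}=0$, $f(0)>0$ and $f^{-1/2}$ convex on its support. There are markets of $K=2,3,\dots$ CDNs, with one SLA each, and equilibria of these markets such that $(J_1^*/J_K^*)^{1/K}\to\kappa$.*

*Proof.* Assume $R_k^*>0$. Take $i$ and $l$ from Lemma 2 and impose (12). For $i\le h<n$ put
$$Q_h=w_{h+1}G_h/T_h.$$
This quantity does not increase at an uncontested border. We show that $Q_h\le Q_{h-1}/\kappa$ at every contested border $h>i$.

Dropping the index $h$ on the right,
$$\frac{Q_h}{Q_{h-1}}=\frac{r(F-ra)(S-a)}{(F+a)(S+ra)}.$$
Here $F-ra\ge0$ and $S-a>0$, so lowering $a$ can only increase the ratio. By (6), $a\ge FS/(1-r)$. Substituting this value gives
$$\frac{Q_h}{Q_{h-1}}\le H(r,S):=\frac{r(1-r-rS)(S-r)}{(1-r+S)(1-rS)},$$
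where $r<S<1$ and $1-r-rS\ge0$. In particular $r+r^2<1$, so $r<5/8$.

*Case 1: $r\le3/8$.* For all $S\in(r,1]$,
$$\begin{aligned}
\frac{\partial\ln H}{\partial S}&=\frac1{(S-r)(1+S-r)}-\frac{r^2}{(1-r-rS)(1-rS)}\\
&\ge\frac1{1-r}\Big(\frac1{2-r}-\frac{r^2}{1-2r}\Big).
\end{aligned}$$
This is positive, since $r^2(2-r)\le117/512<1/4\le1-2r$. Thus
$$H(r,S)\le H(r,1)=\frac{r(1-2r)}{2-r}\le\frac1\kappa.$$

*Case 2: $3/8<r<5/8$.* The numerator of $H$ is the product of $1-r-rS$ and $r(S-r)$. It is therefore at most $(1-r-r^2)^2/4$. The denominator is concave in $S$. Its values at $S=r$ and $S=1$ show that it is at least $\frac{11}8(1-r)$.

Both $1-r-r^2$ and $(1-r-r^2)/(1-r)$ decrease in $r$ and are positive here. Evaluating at $r=3/8$ gives
$$H(r,S)\le\frac{961}{14080}<\frac1{14}<\frac1\kappa.$$

Now let $v$ be the first contested border after $i$. Lemma 4 gives $r_v\le S_v\le T_v$ and $r_i\le S_i$. Hence
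$$Q_v\le w_v\le w_{i+1}\le w_iS_i\le J_j^*.$$
At least $k-j-3$ contested borders lie strictly between $v$ and $l$. By Lemma 4 again,
$$R_k^*\le w_lG_{l-1}/4\le Q_{l-1}/4\le J_j^*/(4\kappa^{k-j-3}).$$

For the converse, start with an open ladder of length one. The ratio $m/F$ is bounded on $(0,\theta_1]$ and tends to $1$ as $\theta\to0$. Since $G_h=F_h-r_hm_h/(1-r_h)$, repeated extension with one small fixed ratio keeps the ladder open. In any infinite open ladder $\theta_h\to0$, because $\sum m_h\le\sum a_h\le1$.

Once $m/F<2$ on $(0,\theta_h]$, switch to the ratio $r=2-\sqrt3$. This also keeps the ladder open. With $P_h=w_{h+1}G_h$ as before,
$$\frac{P_h}{P_{h-1}}\longrightarrow\frac{r(1-2r)}{2-r}=\frac1\kappa.$$
Keep the first $K-1$ steps and close the ladder at step $K$. Then $a_K/G_{K-1}\to1/2$, so $J_K^*\ge P_{K-1}/3$ for large $K$. Also $J_1^*/w_1=S_1$ does not depend on $K$. Together with the first part, this gives the limit. ∎

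### D. A Market without Regularity

The last result shows that some assumption on the distribution is necessary. It also shows that "nondecreasing" cannot be replaced by "nonincreasing" in Theorem 1.

**Theorem 5.** *For every $K\ge2$ and $\delta>0$, there are a continuous nonincreasing density on $[0,1]$ and $K$ CDNs of distinct qualities, with one SLA each, that have an equilibrium in which all revenues are positive and within a factor $1+\delta$ of each other.*

*Proof.* Fix $\alpha\in(1/4,1)$ with $\alpha^{1-K}<1+\delta$. All limits below are for $\epsilon\to0$. Put
$$L_k=\epsilon^{2k},\qquad\pi_k=\epsilon^{-k},\qquad w_k=(\alpha\epsilon)^k\qquad(1\le k\le K),$$
and $L_{K+1}=w_{K+1}=0$. Let $\eta$ equal $1$ on $[0,1-\epsilon]$, fall linearly to $0$ at $1+\epsilon$, and vanish afterwards. Take
$$f(\theta)=\sum_{k=1}^K\frac{\pi_k}{L_k}\,\eta(\theta/L_k).$$
We may normalize the total mass at the end, and scale all prices and qualities by a common factor so that $q_1\le1$. Neither step affects equilibrium or revenue ratios.

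Uniformly for $\theta\ge2L_{k+1}$,
$$S(\theta)=\pi_k\big[(1-\theta/L_k)^++o(1)\big],\qquad f(\theta)\le(1+o(1))\pi_k/L_k.\tag{16}$$
On $[L_k/8,7L_k/8]$ the density is constant and equals $(1+o(1))\pi_k/L_k$.

Solve (2) successively for $k=1,\dots,K$, with $r_k=w_{k+1}/w_k=o(1)$. Inductively $T_{k-1}=o(\pi_k)$, so there is a solution $\theta_k=(\frac12+o(1))L_k$. This is a closed ladder. With qualities defined by (5),
$$\Delta_k=(2+o(1))\frac{w_k}{L_k},\qquad q_k-q_{h+1}=(1+o(1))\Delta_h\quad(k\le h\le K).$$
CDN $k$ earns $(\frac12+o(1))\alpha^k$. It remains to show that no other price $w=zw_k$ earns more.

*Case 1: $1/2\le z\le3/2$.* The lower border of CDN $k$ is $(z/2+o(1))L_k$. If $k>1$, its upper border is $(\frac12+o(1))L_{k-1}$. Each stays in an interval of constant density. Revenue is thus a concave quadratic in $z$, stationary at $z=1$.

*Case 2: $z<1/2$ or $3/2<z\le5$.* Let $\theta$ be the lowest type that buys from CDN $k$, so that its revenue is at most $wS(\theta)$. Let $h\ge k$ be the least index with $\theta\ge2L_{h+1}$, and put $y=\theta/L_h$. Type $\theta$ weakly prefers CDN $k$ to option $h+1$, where option $K+1$ is buying nothing. Hence
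$$w\le w_{h+1}+(2+o(1))\,yw_h.$$
If $h>k$, then $y<2$. By (16), the revenue is at most
$$\alpha^h\big[2y(1-y)^++o(1)\big]\le(\tfrac12+o(1))\alpha^{k+1}.$$
If $h=k$, then $y\ge z/2-o(1)$, and the revenue is at most
$$\alpha^k\big[z(1-z/2)^++o(1)\big]\le(\tfrac38+o(1))\alpha^k.$$

*Case 3: $z>5$.* Every buyer has $\theta\ge2L_k$. If $k=1$, there are no buyers. Otherwise, buyers also satisfy $\theta\le(w_{k-1}-w)/\Delta_{k-1}$. By (16), the revenue is at most
$$(1+o(1))\frac{\pi_{k-1}}{L_{k-1}}\cdot\frac{w_{k-1}^2}{4\Delta_{k-1}}=(\tfrac18+o(1))\alpha^{k-1}.$$

Since $1/4<\alpha<1$, no deviation is profitable for small $\epsilon$. ∎

### E. Numerical Results

Table II lists the sharp constants for three classes. The entries involving $D_0$ are numerical evaluations of (11). The others follow from Theorem 3, with $r_0\approx0.5571$ the root of $(1+r)e^{r-1}=1$.

**Table II.** Infima over all equilibria with $K\ge3$ CDNs.

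| Distribution | $J_1^*/J_2^*$ | $J_1^*/R_2^*$ | Leader's share |
|---|---|---|---|
| Nondecreasing density | 4 | 4 | 80% |
| Monotone hazard rate | 3.22 | 3.20 | 76.2% |
| Regular | 1.618 | 1.171 | 53.9% |

## IV. Conclusions

We have found the optimal form of the revenue inequalities of Alam and Marbach, for every number of CDNs and every pair of ranks. The leader's dominance survives joint pricing by its rivals. It also extends to regular distributions, where the leader keeps more than half of all revenue and the remaining revenue decays at least at rate $7+4\sqrt3$ per rank, up to a constant factor. Without regularity, the leader's share can approach $1/K$.

Our bounds concern pure equilibria with zero costs. We have not shown that a pure equilibrium exists for every regular distribution and every choice of menus, so mixed equilibria are a natural next question. We have also not determined the best constant multiplying $\kappa^{k-j}$ in Theorem 4.
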